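\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Separating the layers of an aggregate similarity matrix\\
beyond the low-degree barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Poisson hypergraph block model on $N$ nodes in which each of $M$
layers has its own independent bipartition, and only the sum of the similarity
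matrices is observed. Hyperedge sizes are bounded, layer degrees are of order
$M\log N$, assortativities are bounded away from zero, and
$\log^4N\le M\le N/\log^2N$. We give a condition for recovering all $M$
partitions exactly. It is sharp when the layers are all graphs or all
$3$-uniform. Under this condition, a polynomial-time algorithm separates up to
$N^{1/2-\epsilon}$ layers, and up to $N^{3/4-\epsilon}$ layers if their
assortativities are evenly spread. In contrast, for hyperedge sizes two and
three and $M\ge N^{1/2+\epsilon}$, no polynomial of degree at most
$N^{\epsilon/15}$ estimates a simple symmetric function of the partitions
asymptotically better than a constant does. Thus low-degree polynomials
underestimate, by a power of $N$, how many layers can be separated efficiently.

\medskip\noindent\textbf{Keywords:} hypergraph SBM, multilayer, exact recovery,
matrix factorization, low-degree polynomials

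\noindent\textbf{MSC2020:} 05C65, 05C80, 60B20, 62H30, 68Q17, 90C22
\end{abstract}

\section{Introduction}

Network data are often pooled before anyone analyzes them. Interactions from
many sources are reduced to one count for each pair of nodes, and the sources
are forgotten. Alaluusua, Avrachenkov, Vinay Kumar and Leskel\"a \cite{AAKL}
studied clustering from such an aggregate similarity matrix. One of their
motivations was that aggregation conceals the layer in which an interaction took
place. Their layers share one partition. If the layers have different
partitions, we may ask whether aggregation conceals these too. Here are two
examples, adapted from theirs.
\begin{enumerate}
\item \textbf{Reservations.} The guests of one restaurant form tables by diet,
those of another by age, and so on. A booking platform publishes only how often
each pair shared a table. Does this reveal every guest's side in every division?
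\item \textbf{Scheduling.} Each of $M$ schedulers sorts the same jobs into two
classes by its own rule, and forms batches accordingly. A log records how often
two jobs ran together. Can all the classifications be reconstructed?
\end{enumerate}

The model has node set $[N]$, with $N$ even, and $M$ layers. Layer $m$ has a
label vector $\sigma_m=(\sigma_{im})_{i\in[N]}$, and all the $\sigma_{im}$ are
independent uniform signs. It also has a hyperedge size $d_m\ge2$ and a function
$\alpha_m:\{\pm1\}^{d_m}\to[0,\infty)$ that is invariant under permutations of
its arguments and under a global sign change. Given the labels, the
multiplicities $A^{(m)}_e$ of the node sets $e$ of size $d_m$ are independent
Poisson variables with means
\begin{equation}\label{eq:model}
 p^{(m)}_e=\frac{\Delta\,\alpha_m\big((\sigma_{im})_{i\in e}\big)}{\binom{N-1}{d_m-1}},
 \qquad \Delta=M\log N .
\end{equation}
For $x$ uniform on $\{\pm1\}^{d_m}$, put
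\[
 \nu_m=(d_m-1)\,\E\alpha_m(x),\qquad
 \xi_m=(d_m-1)\,\E[\alpha_m(x)x_1x_2],\qquad
 \bar\nu=\frac1M\sum_m\nu_m .
\]
The number $\xi_m$ is the \emph{assortativity} of layer $m$ in the sense of
\cite{AAKL}, and it may have either sign. The parameters may depend on $N$.
Throughout, we assume that for a constant $K$
\begin{equation}\label{eq:ass}
 d_m\le K,\qquad \alpha_m\le K,\qquad |\xi_m|\ge 1/K,\qquad
 \log^4N\le M\le N/\log^2N .
\end{equation}
In particular $1/K\le|\xi_m|\le\nu_m\le K^2$. We call a layer \emph{pairwise} if
$(d_m-1)\alpha_m(x)=\nu_m+\xi_m\sum_{a<b}x_ax_b$. By symmetry, every layer with
$d_m\le3$ is pairwise.

We observe only the aggregate similarity matrix
\[
 W=\sum_mW^{(m)},\qquad
 W^{(m)}_{ij}=\sum_{e\ni i,j}A^{(m)}_e\quad(i\ne j),\qquad W^{(m)}_{ii}=0 .
\]
An estimator achieves \emph{exact recovery} if it returns the set
$\{\pm\sigma_1,\dots,\pm\sigma_M\}$ with probability tending to one.

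After centering, $W$ is a noisy multiple of $\sum_m\xi_m\sigma_m\sigma_m^T$. Its
leading eigenvectors approximate the span of the label vectors, and the
difficulty is to find the right basis of this span. Fourth-moment methods do so
when $M$ is below $\sqrt N$. We prove that low-degree polynomials cannot go much
further for pairwise layers. We also give a polynomial-time algorithm that does
go further when the assortativities are spread out.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} states
the algorithm and the results, and Section~\ref{sec:example} applies them to an
example. Sections~\ref{sec:analysis} and~\ref{sec:lower} contain the proofs, and
Section~\ref{sec:concl} lists open problems.

\section{Related work}\label{sec:related}

Exact recovery of one partition from a similarity matrix was studied in
\cite{KBG,GJ} for uniform hypergraphs, and in \cite{AAKL,Wang} for a fixed
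number of layers. For uniform hypergraphs of logarithmic degree, the matrix
typically determines the hypergraph \cite{BGP}. Aggregates of layers with
different partitions were proposed as network models in \cite{VMGS}. For fixed
$M$, a sum of graph layers is essentially a block model with $2^M$ communities,
the setting of \cite{AS}.

For growing $M$ the problem is one of binary matrix factorization. Its
information theory is studied in \cite{PBM} under Gaussian noise. The
semidefinite method of \cite{KT} factors noiseless matrices of rank
$O(\sqrt N)$. The same scale appears in independent component analysis, where
low-degree methods need a number of samples quadratic in the dimension
\cite{AY}. Lattice reduction finds a planted sign vector in larger subspaces,
but its guarantees need essentially noiseless data \cite{ZSWB}.

Lower bounds for low-degree polynomials are standard evidence that an estimation
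problem is computationally hard \cite{SW,SoW}, including in multilayer block
models \cite{Li}. Known exceptions use lattices \cite{ZSWB} or codes
\cite{HW,BHJK}. The closest precedent for our result is a second example in
\cite{BHJK}: a specially constructed pair of matrix ensembles that an eigenvalue
test distinguishes and low-degree tests do not. Our work differs from the above
in three ways.
\begin{enumerate}
\item We find a sharp exact recovery threshold for polynomially many superposed
partitions.
\item The algorithm reaches rank $N^{3/4-\epsilon}$ at that threshold. We know
of no earlier polynomial-time method that passes rank $\sqrt N$ by a power of
$N$ at a comparable noise level.
\item The failure of the low-degree prediction occurs in an ordinary block
model, with no algebraic structure.
\end{enumerate}

Several ideas in the proofs are borrowed. The confinement of a vector to a
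narrow spectral window is familiar from the Rosenzweig--Porter model
\cite{vSW}. Rounding a tensor by Gaussian contractions under a spectral
constraint comes from \cite{MSS,SS}, and the final sign iteration is that of
\cite{WZS}. The low-degree bound uses a dual certificate, as in \cite{SoW}. We
build it from the small-correlation expansion of the inverse Ising problem (see
\cite{SM}).

\section{Algorithm and main results}\label{sec:main}

Define the information quantities
\[
 I_m=\frac{\xi_m^2}{2\bar\nu},\qquad
 I=-\frac{\log\sum_mN^{-I_m}}{\log N}.
\]
Roughly, $N^{-I_m}$ is the probability that a majority vote on $W$ gets a label
of layer $m$ wrong when the other labels of that layer are known.

\begin{theorem}\label{thm:it}
Assume \eqref{eq:ass}.
\begin{enumerate}
\item[(a)] If $\liminf I>1$, then exact recovery from $W$ is possible.
\item[(b)] If $\limsup I<1$ and the layers are pairwise with a common hyperedge
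size, then every estimator succeeds with probability at most $1/2+o(1)$.
\end{enumerate}
\end{theorem}

Part (a) uses exhaustive search. Algorithm~\ref{alg} replaces it by a search
within narrow spectral windows of the centered matrix
\[
 H=W/\Delta-(M\bar\nu/N)\one\one^T .
\]
Each label vector lies almost entirely in one window, and each window has few
enough dimensions for a fourth-moment method.

We need some notation. Let $\cA$ and $\cB$ be the first and second halves of
$[N]$, and let $n=\lfloor N/\log N\rfloor$. Fix disjoint pairs $(i_b,i_b')$,
$b\le n$, of nodes in $\cB$. For a fixed $\epsilon\in(0,1/4)$, put
\[
 \eta=\begin{cases}(\log N)^{-1/4}&\text{if }M\le N^{1/2-\epsilon/2},\\
 N^{-1/4+\epsilon/2}&\text{otherwise,}\end{cases}
 \qquad
 \mathcal G=\Big\{\lambda\in\eta^4\mathbb Z:\frac1{2K}\le|\lambda|\le2K^2\Big\}.
\]
Let $\mathbb S_k$ be the space of symmetric $k\times k$ matrices with the
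Frobenius inner product. For a linear map $\Phi$ on $\mathbb S_k$, put
$v(\Phi)=\|\sum_a\Phi(E_a)^2\|$, where $(E_a)$ is an orthonormal basis of
$\mathbb S_k$ and $\|\cdot\|$ is the operator norm. This does not depend on the
basis. It is the squared norm of the matrix obtained by stacking the
$\Phi(E_a)$, so step 3 below is a semidefinite program.

\begin{algorithm}[ht]
\caption{}\label{alg}
\textbf{Input:} $W$, $M$, $\bar\nu$, $K$, $\epsilon$, and constants $\gamma>0$,
$J\ge1$.\\
\textbf{Output:} A set of label vectors.\\
Carry out steps 1--4 for each $\lambda\in\mathcal G$, and then step 5.
\begin{enumerate}
\item Let the $k$ columns of $V$ be the orthonormal eigenvectors of
$H'=2H_{\cA\cA}$ with eigenvalues in $[\lambda-\eta,\lambda+\eta]$. Skip
$\lambda$ if $k=0$. Form $\tilde V$ by zeroing the rows of $V$ whose squared
norm exceeds $k\sqrt{\log N}/N$.
\item For $i\in\cB$ put $y_i=\lambda^{-1}\sqrt{2N}\,\tilde V^TH_{\cA,i}$. Put
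$Q_b=y_{i_b}y_{i_b}^T-y_{i_b'}y_{i_b'}^T$ and
\[
 \hat F(\Gamma)=\Gamma-\frac1{4n}\sum_{b\le n}\ip{Q_b,\Gamma}Q_b,
 \qquad\Gamma\in\mathbb S_k .
\]
\item Find $\Phi$ that minimizes $\|\Phi-\hat F\|$ subject to $v(\Phi)\le2$.
\item Repeat $\lceil N^{J^2+1}\rceil$ times: draw a standard Gaussian
$\Gamma\in\mathbb S_k$, compute a top eigenvector $w$ of $\Phi(\Gamma)$, and
record the candidate $\sgn(H_{[N],\cA}Vw)$.
\item Let $P$ project onto the $M$ eigenvectors of $H$ whose eigenvalues have
largest modulus. Keep the candidates $x$ with $\|Px\|^2\ge(1-\gamma)N$. For
each, set $s=\sgn(x^THx)$ and apply $x\mapsto\sgn(sHx)$ a total of
$\lceil\log_2N\rceil+1$ times. Output the results and their negatives.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Assume \eqref{eq:ass} and $\liminf I>1$. Suppose that
\begin{equation}\label{eq:spread}
 \#\{m:\xi_m\in[t,t+N^{-1/4}]\}\le N^{1/2-\epsilon}\qquad\text{for all }t\in\R .
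\end{equation}
Then, for suitable constants $\gamma$ and $J$, Algorithm~\ref{alg} achieves
exact recovery in polynomial time.
\end{theorem}

Condition \eqref{eq:spread} always holds if $M\le N^{1/2-\epsilon}$. It holds up
to $M\asymp N^{3/4-\epsilon}$ if the $\xi_m$ are equally spaced in a fixed
interval. We count eigendecompositions and semidefinite programs as
polynomial-time operations. The exponent of the running time depends on $K$ and
on $\liminf I$.

To state a low-degree bound we need a scalar target that does not depend on the
order or the signs of the label vectors. We take
\[
 T=\sum_m\sigma_{1m}\sigma_{2m}\sigma_{3m}\sigma_{4m},\qquad
 \E T=0,\qquad\E T^2=M .
\]
Exact recovery determines $T$.

\begin{theorem}\label{thm:ld}
Assume \eqref{eq:ass}, and suppose that all layers are pairwise. There are
$c,C>0$, depending only on $K$, such that for every integer
$1\le D\le c(M/\sqrt N)^{1/14}$ and every polynomial $f$ of degree at most $D$,
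\[
 \E\big(f(W)-T\big)^2\ge(1-C/D)\,\E T^2 .
\]
The coefficients of $f$ may depend on all the model parameters.
\end{theorem}

\begin{remark}
The proof applies even to polynomials in the noiseless matrix
$G=\sum_m\xi_m\sigma_m\sigma_m^T$. There, some lower bound on $M$ is needed. If
all $\xi_m=1$, then for $i>4$ the mean of $G_{1i}G_{2i}G_{3i}G_{4i}$ over the
labels of node $i$ is $G_{12}G_{34}+G_{13}G_{24}+G_{14}G_{23}-2T$. Averaging
over $i$ gives an estimator of $T$ of degree four with mean squared error
$O(M^4/N)$, which is $o(M)$ for $M=o(N^{1/3})$.
\end{remark}

\section{Illustration}\label{sec:example}

Fix $a>0$ and $\kappa\in(0,1)$. Take $M=\lfloor N^\kappa\rfloor$ graph layers
with
\[
 \alpha_m(x)=3a+a(1+m/M)\,x_1x_2 .
\]
Then $\bar\nu=3a$, $\xi_m=a(1+m/M)$ and $I\to a/6-\kappa$. By
Theorem~\ref{thm:it}, the exact recovery threshold is $a=6(1+\kappa)$. Condition
\eqref{eq:spread} holds with some $\epsilon>0$ when $\kappa<3/4$.
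Theorems~\ref{thm:alg} and~\ref{thm:ld} therefore give the following.

\begin{corollary}
In this model, let $1/2<\kappa<3/4$ and $a>6(1+\kappa)$. A polynomial-time
algorithm recovers all the partitions, and hence $T$, with probability tending
to one. Yet every polynomial in $W$ of degree at most $N^{(\kappa-1/2)/15}$ has
mean squared error at least $(1-o(1))\E T^2$ as an estimator of $T$.
\end{corollary}

The reason for the gap is that a polynomial of low degree cannot resolve nearby
assortativities, whereas an eigendecomposition can. Heuristically, a label
vector spreads over about $M^2/N$ eigenvectors, and $M^2/N<\sqrt N$ means
$M<N^{3/4}$.

\section{Analysis of the algorithm}\label{sec:analysis}

Section~\ref{sec:structure} separates signal from noise.
Section~\ref{sec:cleanup} analyzes step 5 and proves Theorem~\ref{thm:it}(a).
Sections~\ref{sec:window} and~\ref{sec:moments} treat steps 1 and 2, and
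Section~\ref{sec:proofalg} completes the proof of Theorem~\ref{thm:alg}.

The constants $c,C>0$ may change from line to line. All $o(1)$ terms are uniform
over nodes, layers and $\lambda\in\mathcal G$, and for matrices they refer to
the operator norm. We use the standard bounds below. In each, the dimension is
at most $N^2$, and for any fixed $a$ the constant $C$ can be chosen so that the
bound fails with probability $O(N^{-a})$. Polynomially many of them can
therefore be used together.
\begin{enumerate}
\item[(B1)] A symmetric matrix with independent centered entries bounded by $b$,
whose variances sum to at most $s^2$ in each row, has norm at most
$C(s+b\sqrt{\log N})$ \cite{BvH}.
\item[(B2)] For a uniform sign vector $x$ and a fixed matrix $R$,
$|x^TRx-\tr R|\le C\|R\|_F\log N$ (Hanson--Wright; see \cite{Ver}).
\item[(B3)] For independent vectors with $\|Z_m\|\le b_m$,
$\|\sum_m(Z_m-\E Z_m)\|^2\le C\log N\sum_mb_m^2$ \cite{Pin}.
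\item[(B4)] For symmetric $Y_a$ and independent standard Gaussians $g_a$,
$\|\sum_ag_aY_a\|^2\le C\|\sum_aY_a^2\|\log N$ \cite{Tr12}.
\item[(B5)] Let $Y_1,\dots,Y_n\succeq0$ be adapted, with $\|Y_b\|\le R$,
$\|\E[Y_b\mid\text{past}]\|\le5$ and $R\log N\le n$. Then
$\|\sum_b(Y_b-\E[Y_b\mid\text{past}])\|\le C\sqrt{nR\log N}$ \cite{Tr11}.
\end{enumerate}

\subsection{Signal and noise}\label{sec:structure}

Let $u_m=\sigma_m/\sqrt N$, and let $u_m'$ be the restriction of $\sqrt2\,u_m$
to $\cA$. These unit vectors are the columns of matrices $U$ and $U'$. Put
$\Theta=\operatorname{diag}(\xi_m)$, and define $\Xi_m$ and $\Xi$ by
\[
 H_m=W^{(m)}/\Delta-(\nu_m/N)\one\one^T=\xi_mu_mu_m^T+\Xi_m,\qquad
 H=\sum_mH_m=U\Theta U^T+\Xi .
\]
Write $\Pi_B$ for the coordinate projection onto $B\subset[N]$.

\begin{lemma}\label{lem:basic}
The following hold with probability tending to one.
\begin{enumerate}
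\item[(i)] The sums of each $\sigma_m$ over $\cA$ and over $\cB$, and the
products $\ip{\sigma_l,\sigma_m}$ for $l\ne m$, are $O(\sqrt{N\log N})$.
\item[(ii)] $U^TU$ and $U'^TU'$ are within $C\sqrt{M/N}$ of $\Id$. Moreover,
$\|\Pi_BU\|^2\le C(\beta\log(e/\beta)+M/N)$ whenever $|B|\le\beta N$ and
$\beta\le1$.
\item[(iii)] $\|Ub\|_1/\sqrt N=\E|\ip{x,b}|+o(1)$ uniformly over unit vectors
$b$, where $x$ is uniform on $\{\pm1\}^M$.
\item[(iv)] $\max_m\|\Xi_m\|\le C/\sqrt\Delta$ and $\|\Xi\|\le C/\sqrt{\log N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Hoeffding's inequality. An $r\times M$ matrix of independent signs
has all its singular values within $C(\sqrt M+t)$ of $\sqrt r$, except with
probability $2e^{-t^2}$ \cite[Theorem 4.6.1]{Ver}. A union bound over $B$ gives
(ii).

For fixed $b$, the left side of (iii) is an average of $N$ independent
sub-Gaussian variables. It deviates from its mean by $\delta$ with probability
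at most $2e^{-c\delta^2N}$. Both sides are $O(1)$-Lipschitz in $b$, and the
sphere has a $\delta$-net of size $(3/\delta)^M=e^{o(N)}$. This proves (iii).

For (iv), let $s_m=N^{-1}\sum_i\sigma_{im}$, and expand $\alpha_m$ in monomials.
Only even degrees occur. The average of a product of $r$ labels over distinct
nodes outside $\{i,j\}$ is $s_m^r+O(1/N)$. Hence, by (i), for $i\ne j$,
\begin{equation}\label{eq:mean}
 N\,\E[(H_m)_{ij}\mid\sigma]=\xi_m\sigma_{im}\sigma_{jm}
 +(d_m-2)\xi_ms_m(\sigma_{im}+\sigma_{jm})+O\Big(\frac{\log N}N\Big).
\end{equation}
The middle term contributes at most $C|s_m|\le C/\sqrt\Delta$ to $\|\Xi_m\|$. It
contributes at most $C\|U\|(\sum_ms_m^2)^{1/2}\le C/\sqrt{\log N}$ to $\|\Xi\|$.
The last term and the diagonal contribute $O(\log N/N)$ per layer, which also
fits both bounds.

It remains to bound the fluctuation given $\sigma$. For $a<b$, let each
hyperedge contribute only to the entry indexed by its $a$th and $b$th smallest
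nodes. This splits $W^{(m)}$, and likewise $W$, into at most $K^2$ symmetric
matrices, each with independent Poisson entries (compare \cite{GJ}). The means
are at most $\mu=C\Delta/N$ for $W^{(m)}$, and at most $\mu=CM\Delta/N$ for $W$.
Truncate the centered entries at $C(\sqrt{\mu\log N}+\log N)$. The probability
of any change, and the shift of the means, are then $O(N^{-10})$. Since
$N\mu\ge\log^5N$, (B1) gives the bound $C\sqrt{N\mu}$. Now divide by $\Delta$.
\end{proof}

On this event, Weyl's inequality shows that each of $H$ and $H'$ has $M$
eigenvalues of modulus between $1/K-o(1)$ and $K^2+o(1)$. We call them
\emph{outliers}. The other eigenvalues are $o(1)$. By the Davis--Kahan theorem,
$P=UU^T+o(1)$.

\subsection{From candidates to exact recovery}\label{sec:cleanup}

\begin{lemma}\label{lem:margin}
If $\liminf I>1$, there is a constant $\rho>0$ such that, with probability
tending to one, $\sgn(\xi_m)\,\sigma_{im}(H\sigma_m)_i\ge\rho$ for all $i$ and
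$m$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, with high probability all the sums
\[
 \frac1N\sum_{l\ne m}\sum_{j\ne i}\xi_l\sigma_{il}\sigma_{jl}\sigma_{jm}
\]
are $O(\sqrt{M\log N/N})=o(1)$. Condition on labels for which this and
Lemma~\ref{lem:basic}(i) hold. Then \eqref{eq:mean} shows that $(H\sigma_m)_i$
has mean $\xi_m\sigma_{im}+o(1)$. Its fluctuation is
\[
 \frac1\Delta\sum_l\sum_{e\ni i}\big(A_e^{(l)}-p_e^{(l)}\big)w_e,\qquad
 w_e=\sum_{j\in e\setminus\{i\}}\sigma_{jm}.
\]
For $l\ne m$, the pairs $(\sigma_{jl},\sigma_{jm})$ are asymptotically
equidistributed on $\{\pm1\}^2$, so
$\sum_{e\ni i}p^{(l)}_ew_e^2=\Delta(\nu_l+o(1))$. For $l=m$ this sum is
$O(\Delta)$. The variance is therefore $(\bar\nu+o(1))/\log N$, and the jumps
are $O(1/\Delta)=o(1/\log N)$.

By Bernstein's inequality, a deviation of size $|\xi_m|-2\rho$ has probability
at most $N^{-I_m+C\rho+o(1)}$. The sum over $i$ and $m$ is
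$N^{1-I+C\rho+o(1)}$, which tends to zero for small $\rho$.
\end{proof}

\begin{lemma}\label{lem:cleanup}
Let $\gamma$ be a sufficiently small constant. On the events of
Lemmas~\ref{lem:basic} and~\ref{lem:margin}, for large $N$, step 5 keeps every
sign vector within Hamming distance $\gamma N/8$ of some $\pm\sigma_m$. It maps
every vector that it keeps to the nearest $\pm\sigma_m$.
\end{lemma}

\begin{proof}
Within that distance we have $\|U^Tx\|^2\ge(1-\gamma/4)^2N$, so $x$ is kept.

Now let $x$ be any kept vector, and put $b=U^Tx/\|U^Tx\|$. Then
$\|Ub\|_1\ge\ip{Ub,x}=\|U^Tx\|$. Let $Z$ be the inner product of $b$ with a
uniform sign vector. Lemma~\ref{lem:basic}(iii) gives $\E|Z|\ge1-2\gamma$, and
hence $\E(|Z|-1)^2\le4\gamma$. Since $\E Z^6\le15$, the Cauchy--Schwarz
inequality yields
\[
 2\Big(1-\sum_mb_m^4\Big)=\E(Z^2-1)^2\le C\sqrt\gamma .
\]
So some $b_m^2\ge1-C\sqrt\gamma$. Thus $x$ differs from one of $\pm\sigma_m$,
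say $\sigma_m$, on a set $B$ of size at most $C\sqrt\gamma N$. For small
$\gamma$ it follows that $s=\sgn(\xi_m)$.

By Lemma~\ref{lem:basic}(ii) and (iv), if $\gamma$ is small then
$\|H\Pi_B\|\le\rho/3$ for all sets $B$ of that size. By Lemma~\ref{lem:margin},
a node $i$ can be wrong after one iteration only if
$|(H(x-\sigma_m))_i|\ge\rho$. The number of such nodes is at most
$4|B|\,\|H\Pi_B\|^2/\rho^2\le|B|/2$. So each iteration at least halves the
number of errors.
\end{proof}

Applying step 5 to all $2^N$ sign vectors proves Theorem~\ref{thm:it}(a).

\subsection{Spectral windows}\label{sec:window}

\begin{lemma}\label{lem:window}
Assume \eqref{eq:spread}. With probability tending to one, every window in step
1 has dimension $k\le\min(M,CN^{1/2-\epsilon/2})$. Moreover, for each $m$ there
is $\lambda\in\mathcal G$ with $\lambda=\xi_m+o(1)$ and $\|V^Tu'_m\|=1-o(1)$.
\end{lemma}

\begin{proof}
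Windows contain only outliers, so $k\le M$. Put $k_0=N^{1/2-\epsilon/2}$. If
$M\le k_0$, choose $\lambda$ nearest to $\xi_m$. Then
$\|(H'-\lambda)u_m'\|\le C/\sqrt{\log N}=o(\eta)$, and the claim follows.

Suppose that $M>k_0$. By \eqref{eq:spread}, $M\le CN^{3/4-\epsilon}$, and an
interval of length $\eta$ contains at most $2k_0$ of the $\xi_m$. We also have
\begin{equation}\label{eq:scales}
 \|\Xi_m\|=o(\eta),\qquad M=o(N\eta),\qquad k_0+\log^2N=o(N\eta^2).
\end{equation}
For $z=\lambda+\mathrm i\eta$, put $R=(H'-z)^{-1}$, $s=(2/N)\tr R$ and
$\omega=-1/s$. The outliers contribute $O(M/(N\eta))$ to $s$. Hence
$s=-1/z+o(1)$ and $\im s\ge c\eta$, for all real $\lambda$ with
$1/(2K)\le|\lambda|\le2K^2$. The Cauchy--Schwarz inequality gives
$|s|^2\le\im s/\eta$, that is, $\im\omega\ge\eta$.

\emph{Removing one layer.} In the upper half-plane, write $a\approx b$ if
$|a-b|=o(\im b)$. This relation is symmetric and transitive. It is preserved by
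real translations and by $a\mapsto-1/a$. Fix $m$ and $\lambda\in\mathcal G$, let
$u=u_m'$, and put
\[
 R_1=(H'-\xi_muu^T-z)^{-1},\qquad R_0=\big(H'-2(H_m)_{\cA\cA}-z\big)^{-1}.
\]
The matrix $R_0$ is independent of $u$. For every real vector $w$, the resolvent
identity and \eqref{eq:scales} give
\[
 |w^T(R_1-R_0)w|\le C\|\Xi_m\|\,\|R_0w\|^2
 =C\eta^{-1}\|\Xi_m\|\im(w^TR_0w).
\]
Thus $u^TR_1u\approx u^TR_0u$ and $\tr R_1\approx\tr R_0$. A rank-one change
moves the trace of a resolvent by at most $1/\eta=o(N\eta)$, so
$\tr R_1\approx\tr R$. Since $\|R_0\|_F^2=\eta^{-1}\im\tr R_0$ and
$\im\tr R_0\ge cN\eta$, (B2) gives $u^TR_0u\approx(2/N)\tr R_0$.

Together these show that $u^TR_1u\approx s$. The Sherman--Morrison formula says
that $1/(u^TRu)=\xi_m+1/(u^TR_1u)$. Therefore
\begin{equation}\label{eq:local}
 u_m'^TRu_m'\approx\frac1{\xi_m-\omega}
 \qquad\text{for all $m$ and all }\lambda\in\mathcal G .
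\end{equation}

\emph{Dimension.} A unit eigenvector $w$ with outlier eigenvalue $\mu$ satisfies
$|\mu|\le C\|U'^Tw\|^2+o(1)$, so $\|U'^Tw\|\ge c$. Hence
\begin{equation}\label{eq:outliers}
 \sum_{\text{outliers }\mu}\im\frac1{\mu-z}
 \le C\sum_m\im(u_m'^TRu_m')
 \le C\sum_m\im\frac1{\xi_m-\omega}\le\frac{Ck_0}\eta .
\end{equation}
For the last step, cut the line into intervals of length $\im\omega\ge\eta$.
Each contains at most $4k_0\im\omega/\eta$ of the $\xi_m$. The terms in the
$j$th interval from $\operatorname{Re}\omega$ are $O(1/((1+j^2)\im\omega))$.
Every eigenvalue in the window adds at least $1/(2\eta)$ to the left side of
\eqref{eq:outliers}, so $k\le Ck_0$.

\emph{Location.} By \eqref{eq:scales} and \eqref{eq:outliers},
$\im s=(1+o(1))\eta/\lambda^2$ on the grid. So $\im\omega=(1+o(1))\eta$ there.
As a function of real $\lambda$, $\omega=\lambda+o(1)$ has derivative
$O(\eta^{-2})$. By the intermediate value theorem, some grid point
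$\lambda=\xi_m+o(1)$ has $\operatorname{Re}\omega=\xi_m+O(\eta^2)$. At this
point, \eqref{eq:local} gives
\[
 \sum_{(\mu,w)}\ip{w,u_m'}^2\frac{\eta^2}{(\mu-\lambda)^2+\eta^2}
 =\eta\im(u_m'^TRu'_m)=1-o(1),
\]
where the sum is over the eigenpairs of $H'$. The fraction is at most $1$, and
it is at most $1/2$ outside the window. So $u_m'$ has mass $o(1)$ outside the
window.
\end{proof}

\subsection{Fourth moments within a window}\label{sec:moments}

Fix a window. For $i\in\cB$ we have $y_i=\sum_m(\sigma_{im}a_m+\zeta_{im})$,
where
\[
 a_m=\lambda^{-1}\xi_m\tilde V^Tu'_m,\qquad
 \zeta_{im}=\lambda^{-1}\sqrt{2N}\,\tilde V^T(\Xi_m)_{\cA,i}.
\]
At most $N/\sqrt{\log N}$ rows of $V$ were zeroed, so
$\tilde V^TU'=V^TU'+o(1)$ by Lemma~\ref{lem:basic}(ii). Consequently,
\begin{equation}\label{eq:frame}
 \sum_ma_ma_m^T=\lambda^{-2}V^TH'^2V+o(1)=\Id+o(1).
\end{equation}
Define $F(\Gamma)=\sum_m(a_m^T\Gamma a_m)\,a_ma_m^T$.

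\begin{lemma}\label{lem:moments}
Assume \eqref{eq:spread}. With probability tending to one,
$\|\hat F-F\|=o(1)$ in every window.
\end{lemma}

\begin{proof}
A hyperedge can meet both halves of $[N]$, so $V$ and the columns $H_{\cA,i}$
need not be independent. We use symmetries that leave $H'$ unchanged instead.

\emph{Size of the noise.} Let $i,i'\in\cB$ have the same label in layer $m$.
With probability $1-O(N^{-10})$, at most $C\Delta$ hyperedges of that layer
contain exactly one of them. Condition on everything except which of $i,i'$ each
of these hyperedges contains. These choices are independent and fair, and they
do not affect $\tilde V$. Hence $\zeta_{im}-\zeta_{i'm}$ is a sum of at most
$C\Delta$ independently signed vectors, each of squared norm at most
$Ck\sqrt{\log N}/\Delta^2$.

By Lemma~\ref{lem:basic}(i) and (iv), the average of $\zeta_{im}$ over either
label class in $\cB$ has norm at most $C/\sqrt\Delta$. With (B3), this gives the
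first of the bounds
\begin{equation}\label{eq:zeta}
 \max_{i,m}\|\zeta_{im}\|^2\le\frac{Ck\sqrt{\log N}}M\le C\sqrt{\log N},\qquad
 \Big\|\frac1N\sum_{i\in\cB}\zeta_{im}\zeta_{im}^T\Big\|\le\frac C\Delta .
\end{equation}
The second follows directly from Lemma~\ref{lem:basic}(iv).

\emph{A filtration.} We may generate the model by sampling the layers and then
relabeling $\cB$ in each layer by an independent uniform permutation. The
permutations do not change $H'$, the $a_m$, the label sums, or the bounds
\eqref{eq:frame} and \eqref{eq:zeta}. Condition on the layers before relabeling.
Reveal the permutations at $(i_1,i_1')$, then at $(i_2,i'_2)$, and so on.

Given the past, the next two vectors are $y=\sum_mZ_m$ and $y'=\sum_mZ'_m$. Here
$Z_m=x_ma_m+\zeta_m$ and $Z_m'=x_m'a_m+\zeta_m'$ come from two uniform draws
without replacement from the unused nodes of layer $m$. The pairs $(Z_m,Z_m')$
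are exchangeable, and they are independent across $m$. In the rest of the proof,
$\E$ is conditional on the past. Only $o(N)$ nodes are ever used, so
\[
 \E x_m=o(1),\qquad\E x_mx_m'=o(1),\qquad\|\E\zeta_m\zeta_m^T\|\le C/\Delta .
\]

The predictable vector $\E y$ equals the average of the $y_i$ over the set $B$
of unused positions. On the event of Lemma~\ref{lem:basic}, we have
$\|H\one_B\|\le\|H\one_\cB\|+C\sqrt n\le C\sqrt{N/\log N}$, and hence
$\|\E y\|\le C/\sqrt{\log N}$. We stop the process if this last bound fails.
With high probability it is never stopped.

\emph{The conditional second moment.} Put $S=y+y'$ and $S_m=S-Z_m-Z'_m$. Then
$\|\E S_m\|=o(1)$. The $\zeta$ terms have total covariance
$O(M/\Delta)=o(1)$. By independence and \eqref{eq:frame},
\begin{equation}\label{eq:cov}
 \E S_mS_m^T=2(\Id-a_ma_m^T)+o(1).
\end{equation}
Let $Q=yy^T-y'y'^T$, and let $\Gamma\in\mathbb S_k$ have $\|\Gamma\|_F=1$. Then
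$\ip{Q,\Gamma}=\sum_m(Z_m-Z_m')^T\Gamma S$. Exchanging $Z_m$ and $Z_m'$ changes
the sign of the $m$th term and fixes the others. So the terms are orthogonal.
The $m$th term equals
\[
 (x_m-x_m')\,a_m^T\Gamma S_m+(\zeta_m-\zeta'_m)^T\Gamma S_m
 +\big(Z_m^T\Gamma Z_m-Z_m'^T\Gamma Z_m'\big).
\]
The second part has mean square $O(1/\Delta)$. In the third part,
$a_m^T\Gamma a_m$ cancels because $x_m^2=x_m'^2=1$. By \eqref{eq:zeta}, what
remains has mean square $O(\sqrt{\log N}/\Delta)$. Summed over $m$, both are
$o(1)$. Applying \eqref{eq:frame} and \eqref{eq:cov} to the first part, we find
that uniformly in $\Gamma$,
\begin{equation}\label{eq:Q}
 \E\ip{Q,\Gamma}^2=4\sum_m\big(\|\Gamma a_m\|^2-(a_m^T\Gamma a_m)^2\big)+o(1)
 =4\big(1-\ip{\Gamma,F(\Gamma)}\big)+o(1).
\end{equation}

\emph{Concentration.} By \eqref{eq:frame} and \eqref{eq:zeta},
$\sum_m\sup\|Z_m\|^2\le Ck\sqrt{\log N}$. So (B3) gives
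$\|Q\|_F^2\le Ck^2\log^3N$ with conditional probability $1-O(N^{-10})$. Since
$\|Q\|_F^2\le N^5$ always, truncation at the former level changes \eqref{eq:Q}
by $o(1)$. Apply (B5) to the truncated operators $\ip{Q_b,\cdot}\,Q_b$. Their
average differs from the average of their conditional means by at most
$C(k^2\log^5N/N)^{1/2}$. This is $o(1)$ by Lemma~\ref{lem:window}. Now
\eqref{eq:Q} and a union bound over $\mathcal G$ finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}\label{sec:proofalg}

Fix $m$, and take the window given by Lemma~\ref{lem:window}. In it,
$\|a_m\|=1+o(1)$ and $\|Va_m-u'_m\|=o(1)$. Let $Y$ be the matrix with columns
$a_l$. Then
\[
 \sum_aF(E_a)^2=Y\big(\ip{a_l,a_{l'}}^3\big)_{l,l'}Y^T .
\]
The operator norm is submultiplicative under entrywise products, so
\eqref{eq:frame} gives $v(F)\le1+o(1)$. Thus $F$ is feasible in step 3, and
$\|\Phi-F\|=o(1)$ by Lemma~\ref{lem:moments}.

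Choose the basis so that $E_1=a_ma_m^T/\|a_m\|^2$. By \eqref{eq:frame},
$\sum_{l\ne m}\ip{a_l,a_m}^2=o(1)$, and therefore $\Phi(E_1)=E_1+o(1)$. Write
$\Gamma=\sum_ag_aE_a$. By (B4),
$\|\sum_{a>1}g_a\Phi(E_a)\|\le C\sqrt{\log N}$ with probability at least $1/2$.
Independently, $g_1\ge J\sqrt{\log N}$ with probability at least $N^{-J^2}$. So,
except with probability $e^{-N/2}$, both events occur in some repetition of step
4.

In that repetition, $\|\Phi(\Gamma)/g_1-E_1\|\le C/J$. Hence $Vw$, with $w$ a
unit vector, is within $C/J$ of $\pm u'_m$. Lemma~\ref{lem:basic} gives
$\|H_{[N],\cA}u'_m-\xi_mu_m/\sqrt2\|=o(1)$. So the candidate differs from one of
$\pm\sigma_m$ in at most $CN/J^2$ places.

Choose $\gamma$ as in Lemma~\ref{lem:cleanup}, and then $J$ with
$C/J^2\le\gamma/8$. By a union bound over $m$ and Lemma~\ref{lem:cleanup}, with
high probability the output contains every $\pm\sigma_m$ and nothing else. Since
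$|\mathcal G|=O(N)$, the running time is polynomial. \qed

\section{Lower bounds}\label{sec:lower}

\subsection{Proof of Theorem~\ref{thm:it}(b)}

Let $d$ be the common size. We give the estimator the pooled counts
$\sum_mA_e^{(m)}$, which determine $W$. Fix labels that satisfy
Lemma~\ref{lem:basic}(i) and
$\max_{i\ne j}|\sum_m\xi_m\sigma_{im}\sigma_{jm}|\le C\sqrt{M\log N}$. Such
labels have probability $1-o(1)$. Let $\P^\sigma$ be the law of the pooled
counts. They are independent Poisson variables with means
\[
 \bar p_e=qM\bar\nu\Big(1+O\big(\sqrt{\log N/M}\big)\Big),\qquad
 q=\frac{\Delta}{(d-1)\binom{N-1}{d-1}} .
\]

Let $\P_{im}^\sigma$ be the law obtained by replacing $\sigma_{im}$ with $0$ in
the pairwise formula for $\alpha_m$. This changes $\bar p_e$ by
\[
 \delta_{im}(e)=-q\,\xi_m\sigma_{im}\,\one\{i\in e\}
 \sum_{j\in e\setminus\{i\}}\sigma_{jm}.
\]
The likelihood ratios $L_{im}=d\P_{im}^\sigma/d\P^\sigma$ satisfy
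\[
 \log\E^\sigma L_{im}L_{jl}=\sum_e\frac{\delta_{im}(e)\delta_{jl}(e)}{\bar p_e}
 =\begin{cases}
 (2I_m+o(1))\log N,&(j,l)=(i,m),\\
 O(\log^{3/2}N/\sqrt M),&j=i,\ l\ne m,\\
 O(\log N/N),&j\ne i .
 \end{cases}
\]
The first two cases use Lemma~\ref{lem:basic}(i). The third holds because only a
fraction $O(1/N)$ of the sets containing $i$ also contain $j$. The last two
values are $o(1)$.

Since $\delta_{im}(e)/\bar p_e=O(1/M)$, under $\P_{im}^\sigma$ the variable
$\log L_{im}$ has mean $(I_m+o(1))\log N$ and variance $O(\log N)$. Choose
$0<\theta<1-\limsup I$. The weights $\pi_{im}=N^{I-1-I_m}$ sum to one. Put
\[
 L=\sum_{i,m}\pi_{im}L_{im}\one\{L_{im}\le N^{I_m+\theta}\}.
\]
Chebyshev's inequality gives $\E^\sigma L=1-o(1)$. Also,
\[
 \E^\sigma L^2\le1+o(1)+\sum_{i,m}\pi_{im}^2N^{I_m+\theta}
 =1+o(1)+N^{I-1+\theta}=1+o(1).
\]
Hence $\P^\sigma$ is within total variation distance $o(1)$ of the mixture
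$\sum_{i,m}\pi_{im}\P^\sigma_{im}$.

Flipping $\sigma_{im}$ does not change $\P_{im}^\sigma$. It does change the set
$\{\pm\sigma_1,\dots,\pm\sigma_M\}$, outside an event of probability $o(1)$. So,
averaged over $\sigma$, any estimator succeeds under $\P_{im}^\sigma$ with
probability at most $1/2+o(1)$. The same bound then holds under $\P^\sigma$.
\qed

\subsection{An expansion of the four-point function}

For couplings $t=(t_{ij})_{i<j\le N}$ and $B\subset[N]$, define
\[
 \ip{x_B}_t=\frac{\E\big[\prod_{i\in B}x_i\,\exp(\sum_{i<j}t_{ij}x_ix_j)\big]}
 {\E\exp(\sum_{i<j}t_{ij}x_ix_j)},
\]
where $x$ is uniform on $\{\pm1\}^N$. We regard this as a formal power series.
The pair correlations $\chi_{ij}=\ip{x_ix_j}_t$ equal $t_{ij}$ plus terms of
higher order, so $t$ is a formal power series in $\chi$. With $S=\{1,2,3,4\}$,
we may therefore write
\begin{equation}\label{eq:ising}
 \ip{x_S}_t=\sum_\beta\phi(\beta)\prod_{ij\in\beta}\chi_{ij},
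\end{equation}
where $\beta$ runs over the loopless multigraphs on $[N]$.

\begin{lemma}\label{lem:ising}
Suppose that $\beta$ has $q$ edges and $\phi(\beta)\ne0$. Then $q\ge2$, the
edges of $\beta$ cover at most $(q-2)/2$ nodes outside $S$, and
$|\phi(\beta)|\le(Cq^4)^q$.
\end{lemma}

\begin{proof}
Changing the sign of all couplings at a node $w$ changes the sign of all
$\chi_{wj}$. It changes the sign of $\ip{x_S}_t$ exactly when $w\in S$. So the
nodes of $S$ have odd degree in $\beta$. For the same reason, each $t_{wj}$ lies
in the ideal $\mathfrak a$ generated by the $\chi_{wj}$, $j\ne w$.

Let $w\notin S$. Averaging over $x_w$ produces the factor
$\cosh(\sum_jt_{wj}x_j)$. Modulo $\mathfrak a^4$, this equals
$\exp(\frac12(\sum_jt_{wj}x_j)^2)$. So, modulo $\mathfrak a^4$, the correlations
of the other nodes are those of a system without $w$, with couplings
$t_{ij}+t_{wi}t_{wj}$. Apply \eqref{eq:ising} in that system. It expresses
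$\ip{x_S}_t$, modulo $\mathfrak a^4$, through the $\chi_{ij}$ with $i,j\ne w$.
Hence $w$ has degree $0$ or at least $4$ in $\beta$. Summing the degrees proves
the first two claims.

The same argument shows that $\phi(\beta)$ may be computed in the system on the
$p\le2q$ nodes covered by $\beta$. In that system, all correlations are analytic
and bounded by $2$ on the complex polydisc $\max|t_{ij}|\le r_0=1/(2p^2)$. The
map $\chi(t)-t$ is bounded by $3$ there, and it vanishes to second order at $0$.
By the Schwarz lemma and Cauchy's estimate, it is $\frac12$-Lipschitz in the
maximum norm on the polydisc of radius $r=r_0^2/24$. The contraction principle
gives an analytic inverse $t(\chi)$ for $\max|\chi_{ij}|\le r/2$. Cauchy's
estimate now yields $|\phi(\beta)|\le2(2/r)^q\le(Cq^4)^q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ld}}

\emph{Duality.} Put $G^{(d)}=\sum_{m:\,d_m=d}\xi_m\sigma_m\sigma_m^T$. Given the
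labels, the pooled hyperedge counts are independent Poisson variables. Their
means are affine in the entries $G^{(d)}_{ij}$, $i<j$, because the layers are
pairwise. So $g=\E[f(W)\mid\sigma]$ is a polynomial of degree at most $D$ in
these entries.

For a function $h$ of the labels, define the formal series
\[
 \Psi(h)=\frac{\E\big[h\exp(\sum_d\sum_{i<j}t^{(d)}_{ij}G^{(d)}_{ij})\big]}
 {\E\exp(\sum_d\sum_{i<j}t^{(d)}_{ij}G^{(d)}_{ij})},
\]
and write $\equiv$ for equality up to terms of degree greater than $D$. If
$\Psi(h)\equiv\Psi(T)$, then $\E[gT]=\E[gh]$. By Jensen's inequality,
\begin{equation}\label{eq:dual}
 \E(f(W)-T)^2\ge\E g^2-2\E[gh]+M\ge M-\E h^2 .
\end{equation}
It remains to find such an $h$ with $\E h^2\le CM/D$. The map $\Psi$ is linear,
and it is multiplicative on functions of disjoint sets of layers. Also,
$\Psi(\prod_{i\in B}\sigma_{im})=\ip{x_B}_{\xi_mt^{(d_m)}}$.

\emph{Imitating one layer by many others.} Let
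$v_m=(\xi_m^j\one\{d_m=d\})_{1\le j\le D,\,2\le d\le K}$. Up to degree $D$, the
series $\Psi(\sigma_{im}\sigma_{jm})$ is a linear function of $v_m$. Put
$\tau=KD^4/M$, which is at most $1/2$ if $c$ is small. Call $m$ \emph{good} if
there are disjoint sets of layers $\mathcal K_1,\dots,\mathcal K_D$ and weights
$w_l$ with
\[
 v_m=\sum_{l\in\mathcal K_r}w_lv_l,\qquad
 \sum_{l\in\mathcal K_r}w_l^2\le2\tau\qquad(r=1,\dots,D).
\]

We claim that at most $M/D$ layers are not good. Choose $m$ uniformly, and then
choose disjoint $\mathcal K_r\subset[M]\setminus\{m\}$ of size
$\lfloor(M-1)/D\rfloor$ uniformly. Consider the matrix with rows $v_l$,
$l\in\mathcal K_r\cup\{m\}$, and let $\Pi$ be the orthogonal projector onto its
column space. Its trace is at most $KD$, so exchangeability gives
$\E\Pi_{mm}\le KD^2/M$. By Markov's inequality, $\Pi_{mm}\le\tau$ for all $r$
with probability at least $1-1/D$. In that case use $v_m=\sum_l\Pi_{ml}v_l$, and
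take $w_l=\Pi_{ml}/(1-\Pi_{mm})$ for $l\in\mathcal K_r$. The squares of these
weights sum to $\Pi_{mm}/(1-\Pi_{mm})\le2\tau$. This proves the claim.

\emph{The certificate.} Fix an ordering $i_1j_1,\dots,i_qj_q$ of the edges of
each multigraph $\beta$. For good $m$, put
\[
 h_m=\sum_{\beta:\,q\le D}\phi(\beta)\prod_{r=1}^q
 \Big(\sum_{l\in\mathcal K_r}w_l\,\sigma_{i_rl}\sigma_{j_rl}\Big).
\]
The factors involve disjoint sets of layers. Up to degree $D$, the $r$th factor
has the same image under $\Psi$ as $\sigma_{i_rm}\sigma_{j_rm}$. So
\eqref{eq:ising} gives
$\Psi(h_m)\equiv\Psi(\sigma_{1m}\sigma_{2m}\sigma_{3m}\sigma_{4m})$.

Different multigraphs contribute different monomials in the labels, so their
contributions are orthogonal. By Lemma~\ref{lem:ising}, at most
$N^{(q-2)/2}(2q^2)^q$ multigraphs with $q$ edges contribute. Therefore
\[
 \E h_m^2\le\sum_{q=2}^DN^{(q-2)/2}(Cq^{10}\tau)^q\le C'\tau^2,
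\]
because $CD^{10}\tau\sqrt N\le1/2$ when $c$ is small.

For the remaining layers put $h_m=\sigma_{1m}\sigma_{2m}\sigma_{3m}\sigma_{4m}$.
These functions are orthonormal. The sum $h=\sum_mh_m$ satisfies
$\Psi(h)\equiv\Psi(T)$, and
\[
 \E h^2\le CM^2\tau^2+2M/D\le C(D^8+M/D)\le CM/D ,
\]
since $D^9\le M$. With \eqref{eq:dual}, this proves the theorem. \qed

\section{Conclusions}\label{sec:concl}

Under \eqref{eq:ass}, aggregation does not conceal the partitions of the
individual layers once $\liminf I>1$. If the assortativities are evenly spread,
the partitions can be found efficiently for almost $N^{3/4}$ layers. For
pairwise layers, this is well past the point at which low-degree polynomials
fail. Several questions remain.
\begin{itemize}
\item We do not know whether $3/4$ is the best exponent for efficient
algorithms, or whether $1/2$ is the best when all assortativities are equal.
\item Theorem~\ref{thm:ld} concerns estimation. It does not refute the
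low-degree conjecture for hypothesis testing. Is there a similar gap for a
natural testing problem?
\item The converse covers pairwise layers of a common size. For other layers,
$W$ may carry information that $I$ does not measure.
\item We used Poisson counts and independent labels. Bernoulli hyperedges and
correlated partitions would connect this model to that of \cite{AAKL}.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{AS} E. Abbe, C. Sandon. Community detection in general stochastic block
models: fundamental limits and efficient algorithms for recovery. FOCS 2015.
\bibitem{AAKL} K. Alaluusua, K. Avrachenkov, B. R. Vinay Kumar, L. Leskel\"a.
Multilayer hypergraph clustering using the aggregate similarity matrix. WAW 2023.
\bibitem{AY} A. Auddy, M. Yuan. Large dimensional independent component analysis:
statistical optimality and computational tractability. arXiv:2303.18156.
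\bibitem{BvH} A. S. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the
norm of random matrices with independent entries. Ann. Probab. 44 (2016).
\bibitem{BGP} G. Bresler, C. Guo, Y. Polyanskiy. Thresholds for reconstruction of
random hypergraphs from graph projections. COLT 2024.
\bibitem{BHJK} R.-D. Buhai, J.-T. Hsieh, A. Jain, P. K. Kothari. The
quasi-polynomial low-degree conjecture is false. FOCS 2025.
\bibitem{GJ} J. Gaudio, N. Joshi. Community detection in the hypergraph SBM:
exact recovery given the similarity matrix. COLT 2023.
\bibitem{HW} J. Holmgren, A. S. Wein. Counterexamples to the low-degree
conjecture. ITCS 2021.
\bibitem{KBG} C. Kim, A. S. Bandeira, M. X. Goemans. Stochastic block model for
hypergraphs: statistical limits and a semidefinite programming approach.
arXiv:1807.02884.
\bibitem{KT} R. Kueng, J. A. Tropp. Binary component decomposition, Part I: the
positive-semidefinite case. SIAM J. Math. Data Sci. 3 (2021).
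\bibitem{Li} Z. Li. Algorithmic contiguity from low-degree heuristic II:
predicting detection-recovery gaps. arXiv:2604.17410.
\bibitem{MSS} T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions
with sum-of-squares. FOCS 2016.
\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in
Banach spaces. Ann. Probab. 22 (1994).
\bibitem{PBM} F. Pourkamali, J. Barbier, N. Macris. Matrix inference in growing
rank regimes. IEEE Trans. Inf. Theory 70 (2024).
\bibitem{SS} T. Schramm, D. Steurer. Fast and robust tensor decomposition with
applications to dictionary learning. COLT 2017.
\bibitem{SW} T. Schramm, A. S. Wein. Computational barriers to estimation from
low-degree polynomials. Ann. Statist. 50 (2022).
\bibitem{SM} V. Sessak, R. Monasson. Small-correlation expansions for the inverse
Ising problem. J. Phys. A 42 (2009).
\bibitem{SoW} Y. Sohn, A. S. Wein. Sharp phase transitions in estimation with
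low-degree polynomials. STOC 2025.
\bibitem{vSW} P. von Soosten, S. Warzel. Non-ergodic delocalization in the
Rosenzweig--Porter model. Lett. Math. Phys. 109 (2019).
\bibitem{Tr11} J. A. Tropp. Freedman's inequality for matrix martingales.
Electron. Commun. Probab. 16 (2011).
\bibitem{Tr12} J. A. Tropp. User-friendly tail bounds for sums of random
matrices. Found. Comput. Math. 12 (2012).
\bibitem{VMGS} T. Vall\`es-Catal\`a, F. A. Massucci, R. Guimer\`a, M. Sales-Pardo.
Multilayer stochastic block models reveal the multilayer structure of complex
networks. Phys. Rev. X 6 (2016).
\bibitem{Ver} R. Vershynin. High-Dimensional Probability. Cambridge University
Press, 2018.
\bibitem{Wang} H.-X. Wang. Information-theoretic limits and strong consistency on
binary non-uniform hypergraph stochastic block models. arXiv:2306.06845.
\bibitem{WZS} P. Wang, Z. Zhou, A. M.-C. So. Non-convex exact community recovery
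in stochastic block model. Math. Program. 195 (2022).
\bibitem{ZSWB} I. Zadik, M. J. Song, A. S. Wein, J. Bruna. Lattice-based methods
surpass sum-of-squares in clustering. COLT 2022.
\end{thebibliography}

\end{document}
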